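# Bayes-Adaptive POMDPs of Fixed Size Can Require Nearly Linear Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for Bayes-Adaptive POMDPs replace the joint belief over states and models by a small summary. We show that in the worst case no summary is much smaller than the history itself, even when the size of the model is fixed. For every $\epsilon>0$ we construct one finite model, with $O(1/\epsilon)$ unknown sensor probabilities, and an adaptive policy for each time $t$. Under this policy the exact belief identifies one bit of the state with probability tending to one, while any online monitor with $t^{1-\epsilon}$ bits of memory does asymptotically no better than chance. We then prove the corresponding result for an agent that chooses its own actions. For each large effective horizon $H$ there is a model, with size depending only on $\epsilon$ and known probabilities depending on $H$, whose Bayes-optimal return exceeds $H^{1-\epsilon}$. Every agent with $H^{1-\epsilon}$ bits earns a vanishing fraction of this return. The exponents are optimal up to $\epsilon$. By contrast, $O(\log H)$ bits suffice if either the model is known or the state is observed.

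**Keywords:** Bayesian reinforcement learning, partially observable Markov decision processes, belief monitoring, memory lower bounds

## 1. Introduction

An agent that acts for a long time must decide what to remember. If the state is hidden and the model is known, it can keep a distribution over states. If the state is visible and the model is unknown, it can keep counts of the transitions it has seen. In a domain of fixed size, either summary takes a number of bits logarithmic in the horizon.

The Bayes-Adaptive POMDP (BAPOMDP) of Ross et al. (2011) handles both kinds of uncertainty at once. Its belief is a mixture of Dirichlet distributions, and the number of components grows with time. Ross et al. identified tractable belief updating as a central question, and proposed three ways to keep only $K$ components. Later work has used larger particle sets (Katt et al., 2017, 2019) and learned recurrent summaries (Zintgraf et al., 2020). It is natural to hope that some such method works in every small domain. There are only a few numbers to learn, and once they are known there are only a few states to track.

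The main contribution of this paper is to show that no such method exists. We prove two unconditional lower bounds, which place no limit on computation or on the form of the summary.

The first concerns belief monitoring. For every $\epsilon>0$ there is a single finite model in which tracking the state at time $t$ requires more than $t^{1-\epsilon}$ bits. This holds at constant error, and on typical histories of a suitably chosen adaptive policy.

The second concerns control, where the agent may avoid difficult histories and need not represent a belief at all. Let $H=1/(1-\gamma)$. We construct models of fixed size, whose known probabilities depend on $H$, in which an agent with $H^{1-\epsilon}$ bits forfeits almost all of a Bayes-optimal return larger than $H^{1-\epsilon}$. An agent with enough memory does essentially as well in these models as one that is told the parameters.

Table 1 summarizes the outcome for control. Each kind of uncertainty alone costs logarithmic memory, and together they can cost exponentially more.

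| | Model known | Model unknown |
|---|---|---|
| State observed | $O(1)$ | $O(\log H)$ |
| State hidden | $O(\log H)$ | between $H^{1-\epsilon}$ and $O(H\log H)$ |

*Table 1: Worst-case number of bits needed to come within 1 of the optimal return, with rewards in $[-1,1]$ and a fixed model size. The lower bound requires a size that depends on $\epsilon$.*

Section 2 gives definitions and upper bounds. Section 3 describes the construction common to both lower bounds. Sections 4 and 5 apply it to monitoring and control. Section 6 discusses related work, and Appendix A contains the proofs.

## 2. Background and Notation

We recall the model, and then define what it means to use $M$ bits of memory.

### 2.1 Bayes-Adaptive POMDPs

A POMDP has finite sets $S,A,Z$ of states, actions and observations, and a known initial distribution. Action $a_t$ in state $s_t$ earns a known reward $R(s_t,a_t)\in[-1,1]$. The next state is drawn from the row $T^{s_ta_t\cdot}$, and the observation $z_{t+1}$ is drawn from the row $O^{s_{t+1}a_t\cdot}$. Rewards are discounted by $\gamma$, and we assume $H=1/(1-\gamma)\ge2$.

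In a BAPOMDP, each row is either known or drawn once from its own independent Dirichlet prior. The *value* of a policy is its expected discounted return, averaged over the prior. The Bayes-optimal value is $V^*$. We write $b_t$ for the posterior distribution of $s_t$ given the actions and observations so far.

A **sensor model** is a BAPOMDP with $Z=\{-1,+1\}$ in which $T$ is known and every unknown row of $O$ has the uniform prior. Our lower bounds use sensor models. Section 5.3 removes the use of known rows.

### 2.2 Bounded Memory

An **$M$-bit agent** has a memory $\sigma_t\in\{0,1\}^M$ and follows rules

$$a_t=f_t(\sigma_t,\omega),\qquad \sigma_{t+1}=g_t(\sigma_t,a_t,z_{t+1},\omega),$$

where $\omega$ is a random seed independent of the environment. The functions are arbitrary and may depend on the BAPOMDP. Thus the clock, the seed and all computation are free.

An **$M$-bit monitor** updates its memory in the same way, while a separate policy chooses the actions. At time $t$ it outputs a distribution $\hat b_t$ on $S$, as a function of $(t,\sigma_t,\omega)$. It may depend on the policy. Its *error* is the expected total variation distance between $\hat b_t$ and $b_t$.

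The following upper bounds use standard arguments.

**Theorem 1** *Fix $S,A,Z$.*

*(a) Every BAPOMDP has an $O(H\log H)$-bit agent with value at least $V^*-1$, and an $O(t)$-bit monitor with error zero at time $t$.*

*(b) If all rows are known, there is an $O(\log H)$-bit agent with value at least $V^*-1$, and an $O(\log t)$-bit monitor with error at most $1/t$ at time $t\ge2$.*

*(c) If rows may be unknown but the agent is shown the state, $O(\log H)$ bits suffice to come within 1 of the optimal value of that problem.*

**Proof** See Appendix A. ■

## 3. Using the Unknown Model as a Hidden Address

The idea is to let $d$ unknown probabilities specify a position in a large table. The agent is shown the table one entry at a time. The entry at the unknown position equals a hidden bit $\xi$ of the state, and all other entries are random. The agent learns the probabilities only afterwards. To recover $\xi$, it must have kept most of the table.

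The difficulty is that the environment has a fixed number of states. It cannot store the position, or even count the entries. The agent must therefore run the statistical tests that locate the position, and yet must learn almost nothing from them.

We achieve this with rare hidden *excursions*. Almost all tests are run on fair coins, and only an excursion uses the unknown sensor. Each test stops before its likelihood ratio against fair coins exceeds a polynomial bound. This is long enough for a reliable verdict, but too short for the agent to tell which tests were excursions. The environment knows which they were, and acts on their verdicts alone.

### 3.1 Parameters

Fix $d\ge1$, and let $r$ be a power of two that is sufficiently large in terms of $d$. Set

$$J=\lceil r\ln r\rceil,\quad m=r^3,\quad n=m^3,\quad C=\lceil24\ln m\rceil,\quad w=m^{-53},\quad B=m^{54},\quad \Lambda=m^{113}.$$

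What matters about these exponents is that they do not depend on $d$.

Let $q_j=1-(1-1/r)^j$. The *cell* of $\theta\in[0,1)$ is $c(\theta)=\min\{j\ge1:\theta<q_j\}$. If $\theta$ is uniform, its cell is geometric with parameter $1/r$. Call $\theta$ *good* if $c(\theta)\le J$ and $|\theta-q_j|\ge1/m$ for all $0\le j\le J$. A uniform $\theta$ fails to be good with probability at most

$$(1-1/r)^J+2(J+1)/m\le2/r. \tag{1}$$

### 3.2 The Script

The interaction follows a flowchart with $d$ levels, given in Table 2. One execution of a level is a *scan*. Each scan has its own integer counters $j,i,h,k,W$, initially zero, and starts at its Block node. The interaction starts with a scan of level 1.

At each node the agent makes a *report*. It plays the action `tick` some number $u\ge0$ of times, and then plays `yes` or `no`. The value of the report is $u$ after `yes`, and $-u-1$ after `no`. The report is *correct* if its value equals the node's polynomial $G$. There is exactly one correct report, and it ends in `yes` precisely when $G\ge0$.

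| Node | $G$ | After `yes` | After `no` |
|---|---|---|---|
| Block | $J-1-j$ | $j\leftarrow j+1$, $i\leftarrow0$; go to Trial | end the scan; go to Block of level $\ell-1$, or to End if $\ell=1$ |
| Trial | $B-1-i$ | begin a trial; $i\leftarrow i+1$; $h,k,W\leftarrow0$; go to Test | start a scan of level $\ell+1$, or go to Display if $\ell=d$ |
| Test | $Ck(n-k)-nW^2$ | go to Sample | go to Half |
| Sample | $j-1+h$ | $k\leftarrow k+1$, $W\leftarrow W+z$; go to Test | same as `yes` |
| Half | $-h$ | go to First | go to Second |
| First | $W-1$ | $h\leftarrow h+1$; $k,W\leftarrow0$; go to Test | *reject* the trial; go to Trial |
| Second | $-W$ | *accept* the trial; go to Trial | *reject* the trial; go to Trial |
| Display | $0$ | $z$ is the *displayed bit*; go to Block | same as `yes` |

*Table 2: Level $\ell$ of the script. Here $z$ is the observation that follows the last action of the report.*

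The flowchart follows the answers whether or not they are correct. The current node can therefore be tracked with $O(d)$ states. The counters are functions of the history, and the environment does not store them.

With correct reports, a scan consists of $J$ *blocks* of $B$ trials. Each block is followed by a scan of the next level, or by a display. A trial has up to two *halves*, $h=0$ and $h=1$, each taking between 1 and $n+1$ samples. They are designed to test $\theta>q_{j-1}$ and $\theta<q_j$ respectively.

The *address* of a scan of level $\ell$ is the list $(j_1,\dots,j_{\ell-1})$ of the $j$ counters of the enclosing scans. The address of a display is $(j_1,\dots,j_d)$. Whatever the agent does, no address is used twice.

The steps and reports of a scan exclude those of its subscans. With correct reports, a scan has at most $J(B(4n+11)+3)+1\le m^{58}$ reports, each of length at most $B+1$. It therefore has at most $\Lambda$ steps. The *honest* policy always reports correctly. It reaches End within

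$$2\Lambda J^{d-1}=o(r^{d+339}) \tag{2}$$

steps.

There are further actions $\mathtt{read}_1,\dots,\mathtt{read}_d$ and $\mathtt{guess}_{\pm1}$. A *legal* action sequence has three parts:

1. a *writing phase*, consisting of reports that lead to End;
2. a *reading phase*, consisting of any number of pairs $(\mathtt{read}_\ell,\mathtt{yes})$;
3. one guess.

An action is *illegal* if the sequence ending with it is not a prefix of a legal sequence. Incorrect reports are legal.

### 3.3 The Task Machine

The task machine is a sensor model. Its state contains the current node, a uniformly random sign $\xi$ that never changes, and a pointer $\lambda\in\{1,\dots,d+2\}$ that starts at 1. It also contains a constant number of bits needed for the following rules.

1. A trial that begins at level $\lambda$ is an *excursion* with probability $w$. No other trial is an excursion.
2. On arrival at Sample during an excursion at level $\ell$, a hidden sign $g$ is set to $+1$. Each tick sets it to $-1$ with probability $1/r$. On `yes`, with probability $1/2$ the observation is $g$. Otherwise the machine enters the *sensor state* $(\ell,\xi)$, whose observation is $+1$ with unknown probability $\theta_{\ell,\xi}$.
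3. When an excursion is accepted, $\lambda$ increases by one.
4. At a display with $\lambda=d+1$, the displayed bit is $\xi$, and $\lambda$ becomes $d+2$.
5. From any state, $\mathtt{read}_\ell$ leads to a waiting state, from which `yes` leads to the sensor state $(\ell,\xi)$.
6. All other observations are independent fair signs. Actions with no specified effect are ignored.

The sensor state $(\ell,\xi)$ behaves as node Test of level $\ell$, with $\lambda=\ell$ and an excursion in progress. It is entered only by `yes`. Each of the $2d$ unknown probabilities thus occurs in exactly one row of $O$, and no parameters are tied. The machine has $O(d^2)$ states.

Write $\theta_\ell=\theta_{\ell,\xi}$. These variables are independent and uniform, and are independent of $\xi$. The *hidden address* is $c=(c(\theta_1),\dots,c(\theta_d))$.

### 3.4 The Ideal Experiment

The task machine imitates the following simpler process. Draw independent uniform $\theta_1,\dots,\theta_d$, and define $c$ as above. The observation after a pair $(\mathtt{read}_\ell,\mathtt{yes})$ is $+1$ with probability $\theta_\ell$. All other observations are independent fair signs. The experiment ends at the first guess or illegal action. Let $\xi$ be the bit displayed at address $c$, or an independent fair sign if there is no such display. In this experiment the writing phase is independent of $c$.

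An *offence* is an illegal action, or the last action of an incorrect report in a scan whose address is a prefix of $c$. Let $\tau$ be the time of the first offence or guess, possibly infinite. The *record* consists of $c$, $\xi$, and the history up to and including the action $a_\tau$.

**Theorem 2** *For every policy, the distributions of the record in the task machine and in the ideal experiment are within total variation distance $\delta=3d/r$.*

**Proof** See Appendix A. The table has $J^d$ entries, but with high probability excursions occur in at most $dJ$ blocks. This is why the cost of hiding them has an exponent independent of $d$. ■

## 4. A Lower Bound for Belief Monitoring

For monitoring we may choose the policy, so we use the honest one. It can also produce the small probabilities $1/r$ and $w$ from hidden fair coins. The model then does not depend on $t$.

**Theorem 3** *For every $\epsilon\in(0,1)$ there is a sensor model with $O(\epsilon^{-2})$ states, $O(1/\epsilon)$ actions and $O(1/\epsilon)$ unknown probabilities, in which each state $s$ carries a sign $\xi(s)$. For each $t$ there is a deterministic policy under which, as $t\to\infty$:*

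*(a) the exact belief $b_t$ puts expected mass $1-o(1)$ on the states with sign $\xi(s_t)$;*

*(b) every monitor with at most $t^{1-\epsilon}$ bits puts expected mass at most $1/2+o(1)$ on these states.*

*In particular, every such monitor has error at least $1/2-o(1)$. The $o(1)$ terms are uniform over monitors.*

**Proof** See Appendix A. ■

The theorem asks only for the distribution of the physical state, so it also applies to monitors of the joint belief. A state together with its Dirichlet counts takes $O(\log t)$ bits. Hence a method that keeps $K$ such particles, with $O(\log t)$-bit weights, needs $K=\Omega(t^{1-\epsilon}/\log t)$ to achieve any constant error below $1/2$. This covers the Monte-Carlo, Most Probable and Weighted Distance updates of Ross et al. (2011) at that precision. The same bound holds for the number of $O(\log t)$-bit units in a recurrent network.

## 5. A Lower Bound for Control

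An agent that chooses its own actions has no reason to follow the script. It could read the sensors first and then remember one entry of the table. We now make deviations unprofitable, still with a number of states independent of the horizon.

### 5.1 The Audit Machine

Add two absorbing states with rewards $+1$ and $-1$ per step. All other rewards are zero, so it makes no difference whether rewards are observed. To *pay* $v\in[-1,1]$ is to enter the first absorbing state with probability $(1+v)/2$, and the second otherwise. A payment caused by $a_t$ is worth $(H-1)\gamma^tv$. In the task machine, $\mathtt{guess}_v$ now pays $v\xi$.

The *audit machine* tracks the current node and the legality of the actions. Until it pays, it produces the observations of the ideal experiment. It draws each fair sign as part of its transition, so it knows these observations. It has $d$ sensor states of its own. These are entered only in the reading phase, and need to store only $\ell$. An illegal action pays $-1$, and a legal guess pays $0$.

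The audit machine also draws $\ell^*$ uniformly from $\{0,\dots,d\}$ at the start. If $\ell^*\ge1$, it secretly does the following.

1. It selects the scan of level 1.
2. In a selected scan of level less than $\ell^*$, it selects each subscan with probability $1/r$, until one has been selected.
3. In the selected scan of level $\ell^*$, it chooses each report on completion with probability $1/\Lambda$. At the first chosen report it pays the output of a *checker*.

The checker, constructed in Lemma 3, has a constant number of states. It remembers at most four randomly marked steps, and uses them to estimate the squared error of a report. Its expected output is never positive. It is at least $-\Lambda^{-55}$ for an honest agent, and at most $-\Lambda^{-51}/4$ on an incorrect report. The audit machine has $O(d^3)$ states.

The complete model starts in the task machine with probability $\kappa=\Lambda^{-53}$, and in the audit machine otherwise. Checking reports uniformly over the whole run would dilute the penalty by a factor of about $r^d$. We avoid this by auditing one random path, which has the same distribution as the hidden address.

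### 5.2 The Lower Bound

**Theorem 4** *For every $\epsilon\in(0,1)$ there are fixed sets $S$ and $A$, of sizes $O(\epsilon^{-3})$ and $O(1/\epsilon)$, with the following property. For every sufficiently large $H$ there is a sensor model on these sets, with $O(1/\epsilon)$ unknown probabilities, such that:*

*(a) $V^*\ge2H^{1-\epsilon}$, and an agent that is told the unknown probabilities has value at most $(1+o(1))V^*$;*

*(b) every agent with at most $H^{1-\epsilon}$ bits has value at most $o(1)\cdot V^*$.*

*The $o(1)$ terms tend to zero as $H\to\infty$, uniformly over agents.*

**Proof** See Appendix A. ■

An agent with $H^{1-\epsilon}$ bits therefore loses at least $H^{1-\epsilon}$. Neither exponent can exceed one, since $O(H\log H)$ bits suffice by Theorem 1 and no agent loses more than $2H$.

### 5.3 Priors with Positive Counts

The lower bounds do not depend on any probability being known exactly or being zero.

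**Theorem 5** *The conclusions of Theorem 3 also hold for BAPOMDPs of the same size in which every row has a Dirichlet prior with positive integer counts. These counts depend on $t$ and are at most $t^3+1$. Likewise, the bound $V^*\ge2H^{1-\epsilon}$ and part (b) of Theorem 4 hold with positive integer counts at most $\lceil H^4\rceil+1$.*

**Proof** See Appendix A. ■

## 6. Related Work

The count representation for fully observed problems is developed by Duff (2002). Ross et al. (2011) and Poupart and Vlassis (2008) extend it to hidden states. Ross et al. show that the counts can be truncated with a bounded loss of value. Their result makes the hidden state space finite, but the agent must still maintain a belief on that space. Katt et al. (2017, 2019) develop particle methods for this task, and Subramanian et al. (2022) bound the loss of a general summary in terms of its prediction errors. Our results limit how small any such summary can be.

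Kantas et al. (2015) survey the degeneracy of particle methods for static parameters. That difficulty concerns a particular family of algorithms. Han et al. (2024) use exact inference over counts to predict hidden Markov processes in polynomial time at fixed size. Their computational lower bounds require growing state or observation spaces. Kutay et al. (2026) prove information-theoretic lower bounds for finite-memory control of known POMDPs, using a closely related definition of an agent. At fixed size and additive error 1, Theorem 1(b) limits any such bound to $O(\log H)$ bits. We are not aware of an earlier nearly linear memory bound for BAPOMDPs of fixed size.

Memory lower bounds for learning from independent examples include those of Raz (2016) and Brown et al. (2022). Raz shows that sample-efficient parity learning needs memory quadratic in the length of the secret. In our models the hidden address typically has $O(\log H)$ bits, and the memory required is exponential in this length.

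Several ingredients of the proofs come from other areas. The final information bound is a weighted form of the one-way lower bound for the index problem (Kremer et al., 1999). Excursions are hidden by the calculation behind the square-root law of covert communication (Bash et al., 2013). Chang and Bloch (2023) study sequential tests concealed from a third party, whereas our tests are concealed from the agent that runs them. Some such device is needed, since a constant-width program working alone can detect only inverse polylogarithmic biases (Brody and Verbin, 2010). Checking counters with a finite probabilistic device goes back to Freivalds (1981) and Condon and Lipton (1989). Our checker is designed to give an inverse polynomial penalty. Theorem 1(b) is a grid argument in the tradition of Lovejoy (1991).

## 7. Conclusion

We have determined the worst-case exponent of the memory needed for Bayesian learning in POMDPs of fixed size. As the fixed size increases, this exponent approaches one, both for monitoring and for control. The reason is that what an old observation says about the state can depend on parameters that are learned much later.

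The results have limitations. The models are artificial, and the constants are very large. The monitoring bound uses a specially designed adaptive policy, and does not address open-loop actions or rapidly mixing models. In the control bound, the known probabilities depend on $H$. The loss there is almost all of $V^*$, but is a vanishing fraction of $H$. The theorem therefore does not exclude small memory when a loss proportional to $H$ is acceptable.

General guarantees for compact belief representations must restrict the model, the policy or the accuracy. Finding the weakest sufficient restrictions is a natural next step.

## Appendix A. Theorems and Proofs

We prove the theorems in order, stating each lemma before its first use.

**Proof of Theorem 1** For (a), store the history for $t_0=\lceil H\ln(2H)\rceil$ steps and act optimally during that time. The loss is at most $2H\gamma^{t_0}\le1$. The monitor stores the whole history. For (c), the current state and the count increments determine the posterior, and take $O(\log t_0)$ bits up to time $t_0$.

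For (b), fix $\rho\in(0,1)$ and let $N=\lceil|S|/\rho\rceil$. Round a belief $b$ by giving each state $\lfloor(1-\rho)Nb(s)\rfloor+1$ units of mass $1/N$, and distributing the remaining units by a fixed rule. The result $\hat b$ has full support and satisfies $\hat b\ge(1-\rho)b$. Hence $\|\hat b-b\|_1\le2\rho$. We store the rounded belief, in $O(\log N)$ bits, and round again after each Bayes update.

Let the agent play an optimal action for its stored belief. Let $U(\hat b)\in[-H,H]^S$ be its vector of values when its memory is $\hat b$. Put $e=\max_{\hat b}[V^*(\hat b)-\langle\hat b,U(\hat b)\rangle]$. Both $V^*(\cdot)$ and $\langle\cdot,U(\hat b)\rangle$ are $H$-Lipschitz in $L_1$. Subtracting their one-step recursions gives $e\le\gamma(e+4\rho H)$, so $e\le4\rho H^2$. The initial rounding costs at most $4\rho H$ more. Take $\rho=1/(8H^2)$.

For monitoring, write each rounding as $\hat b=(1-\rho)b+\rho\nu$. The rounded filter is the exact filter of a process that redraws its state from $\nu$ with probability $\rho$ at each rounding. The joint law of the history and $s_t$ in that process is within $(t+1)\rho$ of the true law. By the triangle inequality, the expected distance between the conditional laws of $s_t$ is at most $2(t+1)\rho$. Take $\rho=1/(2t(t+1))$. ■

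**Lemma 1** *Fix a good value $\theta$ of $\theta_\ell$. Suppose that block $j\le J$ of a scan of level $\ell$ starts with $\lambda=\ell$, and that its reports are correct. Consider the observations of the block, together with the indicator that $\lambda$ increases. Their joint law is within total variation distance $1/m$ of the law in which the observations are fair and the indicator is $\mathbf 1\{j=c(\theta)\}$.*

**Proof** *The indicator.* After $y$ ticks, $g=+1$ with probability $1-q_y$. So in half $h$ of an excursion, the samples are independent signs with mean

$$\mu=\theta-q_{j-1+h},\qquad|\mu|\ge1/m.$$

We bound the probability that the half stops with $\mu W\le0$. If it stops at $k\le n/2$, then $W^2>Ck/2$. By Hoeffding's inequality, for each such $k$ the probability is at most $e^{-C/4}\le m^{-6}$. For each $k>n/2$ it is at most $e^{-k\mu^2/2}\le e^{-m/4}\le m^{-6}$.

Sum over $k\le n+1$ and over both halves. Except with probability $4m^{-3}$, an excursion is accepted exactly when $q_{j-1}<\theta<q_j$. If $j\ne c(\theta)$, then $\lambda$ increases with probability at most $Bw\cdot4m^{-3}=4m^{-2}$. If $j=c(\theta)$, it fails to increase with probability at most $(1-w/2)^B\le e^{-m/2}\le4m^{-2}$.

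*The observations.* Let $P_0$ and $P_1$ be the laws of the observation string of an ordinary trial and of an excursion. The actions are determined by the observations, and only the samples contribute to $P_1/P_0$.

For $k\ge1$ samples with sum $W$, the likelihood ratio $\prod_i(1+\mu z_i)$ is largest at $\mu=W/k$. Since relative entropy is at most $\chi^2$ divergence, its logarithm is at most

$$k\,\mathrm{KL}\!\left(\mathrm{Ber}\big(\tfrac12+\tfrac{W}{2k}\big)\,\Big\|\,\mathrm{Ber}\big(\tfrac12\big)\right)\le\frac{W^2}{k}.$$

Just before the last sample of a half, the Test node guarantees $W^2\le Ck$, so the ratio is at most $e^C$. The last sample at most doubles it. Therefore $P_1/P_0\le4e^{2C}\le30m^{48}$.

Given the earlier observations of the block, a trial has law $(1-w')P_0+w'P_1$ for some $w'\le w$. Its relative entropy from $P_0$ is at most $w^2\chi^2(P_1\|P_0)\le30w^2m^{48}$. By the chain rule, the relative entropy for the block is at most $30Bw^2m^{48}=30m^{-4}$. Pinsker's inequality gives total variation distance at most $4m^{-2}$.

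The target value of the indicator is deterministic, so the two errors add. Their sum is at most $8m^{-2}\le1/m$. ■

**Proof of Theorem 2** In the ideal experiment we may equivalently draw $\xi$ first, and show it if address $c$ is displayed. Use the same $\theta_1,\dots,\theta_d$, the same $\xi$, and the same policy seed in both processes. By (1), all the $\theta_\ell$ are good except with probability $2d/r$. Assume that they are.

Call a block *critical* if, for some $\ell$, it is a block $j\le c_\ell$ of the scan with address $(c_1,\dots,c_{\ell-1})$. There are at most $dJ$ critical blocks. Say that such a block *succeeds* if $\lambda$ increases in it exactly when $j=c_\ell$.

Consider the task machine before time $\tau$, as long as all completed critical blocks have succeeded. By induction on $\ell$, the scan with address $(c_1,\dots,c_{\ell-1})$ starts with $\lambda=\ell$. Indeed, its reports are correct, so it cannot end before block $c_\ell\le J$. Its earlier subscans have levels greater than $\lambda$, so they contain no excursions, and earlier displays are fair. The pointer increases in block $c_\ell$. The next scan or display has address $(c_1,\dots,c_\ell)$, which continues the induction.

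It follows that excursions occur only in critical blocks, and that $\xi$ is shown exactly at address $c$. Outside the critical blocks, including in the reading phase, the two processes can therefore use identical observations.

At the start of each critical block, couple the two honest executions of that block as in Lemma 1. Use these observations while the policy follows the honest actions. Once it departs from them, it either offends at once, or plays surplus ticks until it offends, possibly forever. Ticks give fair observations in both processes, and we couple these identically.

The coupling fails in each critical block with probability at most $1/m$. The total failure probability is at most $2d/r+dJ/m\le3d/r$. ■

**Lemma 2** *In the ideal experiment, fix a deterministic policy and a time $\bar t$. Let $Y_\alpha$ be the bit displayed at address $\alpha$ within the first $\bar t$ steps, or $0$ if there is none. Let $\mathcal F$ be a fixed finite set of functions from addresses to $[-1,1]$. If $F\in\mathcal F$ is determined by the writing phase, then*

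$$\mathbb E[F(c)Y_c]\le\sqrt{2r^{-d}\ln|\mathcal F|}.$$

**Proof** Let $p_\alpha=\Pr(c=\alpha)$. Then $p_\alpha\le r^{-d}$, so $\sum_\alpha p_\alpha^2\le r^{-d}$. For $f\in\mathcal F$, put $X_f=\sum_\alpha p_\alpha f(\alpha)Y_\alpha$. Since $c$ is independent of the writing phase,

$$\mathbb E[F(c)Y_c]=\mathbb E X_F\le\mathbb E\max_fX_f.$$

Each displayed bit is a fresh fair sign, its address is determined before it is drawn, and no address is repeated. Applying $\cosh x\le e^{x^2/2}$ at successive displays gives $\mathbb E e^{sX_f}\le e^{s^2r^{-d}/2}$. Thus for every $s>0$,

$$\mathbb E\max_fX_f\le\frac{\ln|\mathcal F|}{s}+\frac{s\,r^{-d}}2.$$

Optimizing over $s$ proves the lemma. ■

**The decoder.** After an honest writing phase, read each sensor $n$ times. Estimate $\theta_\ell$ by the frequency of $+1$, and let $\hat\xi$ be the bit displayed at the resulting address, or $+1$ if there is none. Each estimate has error less than $1/m$, except with probability $2e^{-2m}$. For a good parameter, such an estimate has the right cell. By (1) and Theorem 2, in the task machine

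$$\Pr(\hat\xi\ne\xi)\le2d/r+2de^{-2m}+\delta=o(1). \tag{3}$$

**Proof of Theorem 3** Let $d=\lceil340/\epsilon\rceil$, and let $r$ be the largest power of two with $r^{d+340}\le t$. Then

$$r^d\ge2^{-d}\,t^{d/(d+340)},\qquad\text{so}\qquad t^{1-\epsilon}=o(r^d). \tag{4}$$

The task machine never evaluates $G$. It depends on $r$ only through coins of probabilities $1/r$ and $w$, which are powers of $1/2$. Replace these coins by one hidden bit and two new actions. The action `load` sets the bit to 1, and `halve` sets it to 0 with probability $1/2$. Both give the observation $+1$.

Before each tick at a Sample node, the policy plays `load` once and `halve` $\log_2r$ times. Before each `yes` at a Trial node, it does the same with $\log_2(1/w)$ halvings. The resulting model depends only on $d$. The inserted steps are determined by the history and carry no information. Theorem 2 and Lemma 2 therefore still apply, with the same steps inserted in the ideal experiment.

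The policy completes the writing phase honestly, and then reads the sensors cyclically until time $t$. By (2), the writing phase takes $o(r^{d+339}\log r)=o(t)$ steps. There is thus time to read each sensor $n$ times.

For (a), let $v^*=\sum_sb_t(s)\xi(s)$, which is the conditional mean of $\xi$ given the history. By the Cauchy–Schwarz inequality and (3),

$$\mathbb E[v^*\xi]=\mathbb E[(v^*)^2]\ge\big(\mathbb E[\hat\xi v^*]\big)^2=\big(\mathbb E[\hat\xi\xi]\big)^2=1-o(1).$$

The mass on the correct sign is $(1+v^*\xi)/2$, which proves (a).

For (b), fix the seed of an $M$-bit monitor, and let $v=\sum_s\hat b_t(s)\xi(s)$. Let $t_1$ be the time at which the writing phase ends. In the ideal experiment, the conditional mean of $v$, given the writing phase and $c$, has the form $F_{\sigma_{t_1},t_1}(c)$. There are at most $2^Mt$ such functions. If $c$ is not displayed, then $\xi$ is an independent sign, so $\mathbb E[v\xi]=\mathbb E[vY_c]$.

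The policy never offends or guesses, so the record contains its whole history. Lemma 2 and Theorem 2 give, in the task machine,

$$\mathbb E[v\xi]\le\sqrt{2r^{-d}(M\ln2+\ln t)}+2\delta.$$

By (4), this is $o(1)$ when $M\le t^{1-\epsilon}$. Averaging over the seed proves (b). Finally, the distance between $b_t$ and $\hat b_t$ is at least $(v^*-v)\xi/2$, which gives the error bound. ■

**Lemma 3** *Let six integer counters start at zero. At each step, each counter is reset to zero or changed by $-1$, $0$ or $1$. For every sufficiently large integer $\Lambda$, there is a randomized device with an absolute constant number of states that watches these updates and has the following property.*

*Fix any sequence of $N$ steps, and let $x$ be the final counter vector. Let $\Delta$ be a polynomial of degree at most 2, with integer coefficients of absolute value at most $\Lambda$. There is an output $Q\in[-1,1]$, depending only on $\Lambda$, $\Delta$ and the state of the device, such that:*

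*(a) $\mathbb EQ\le0$;*

*(b) if $\Delta(x)\ne0$, then $\mathbb EQ\le-\Lambda^{-51}/4$;*

*(c) if $\Delta(x)=0$ and $N\le\Lambda$, then $\mathbb EQ\ge-\Lambda^{-55}$.*

**Proof** Let $v_i\in\{-1,0,1\}^6$ be the increment at step $i$, with a coordinate replaced by zero if that counter is reset at step $i$ or later. Then $x=\sum_iv_i$.

The device marks each step independently with probability $\eta=\Lambda^{-12}$. It stores the increments of the first four marked steps, and erases a coordinate of the stored vectors whenever that counter is reset. A fifth mark sends it to a permanent overflow state.

For $I\subseteq\{1,\dots,N\}$, define

$$D_I=\sum_{I'\subseteq I}(-1)^{|I\setminus I'|}\,\Delta\Big(\sum_{i\in I'}v_i\Big)^2.$$

This is a finite difference of order $|I|$ of a polynomial of degree at most 4, so it vanishes when $|I|\ge5$. Möbius inversion gives $\Delta(x)^2=\sum_{|I|\le4}D_I$. Since $\Delta$ has at most 28 monomials, $|D_I|\le16(448\Lambda)^2\le\Lambda^3$ for $|I|\le4$.

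Put $\rho=\eta/(1-\eta)\le1$. On overflow, output $Q=-1$. Otherwise let $I$ be the marked set, and output $Q=-\rho^{4-|I|}D_I/\Lambda^3$. This is a function of the stored vectors. The marked set equals $I$ with probability $\rho^{|I|}(1-\eta)^N$, so

$$\mathbb EQ=-\frac{\rho^4(1-\eta)^N}{\Lambda^3}\,\Delta(x)^2-\Pr\big(\mathrm{Bin}(N,\eta)\ge5\big).$$

This proves (a).

For (b), we have $\Delta(x)^2\ge1$. If $N\le1/\eta$, then $(1-\eta)^N\ge1/4$, and the first term is at most $-\Lambda^{-51}/4$. If $N>1/\eta$, the overflow probability is at least $\Pr(\mathrm{Bin}(1/\eta,\eta)=5)$. This tends to $e^{-1}/120$, and so exceeds $10^{-3}$ for large $\Lambda$.

For (c), the first term is zero, and the overflow probability is at most $(\Lambda\eta)^5=\Lambda^{-55}$. ■

**The checker.** The audit machine runs this device on the steps of the selected scan of level $\ell^*$. The six counters are $j,i,h,k,W$ and the number $u$ of ticks in the current report. For a chosen report, it uses $\Delta=u-G$ after `yes` and $\Delta=-u-1-G$ after `no`. The counters are taken before the update caused by that last action. Thus $\Delta(x)=0$ exactly when the report is correct.

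**Proof of Theorem 4** Let $d=\lceil18000/\epsilon\rceil$, and let $r$ be the largest power of two with $r^{d+340}\le H$. The model of Section 5.1 has $3d$ unknown probabilities and the stated size. As in (4), $H^{1-\epsilon}=o(r^d)$. Also $\kappa=r^{-17967}$ and $r^{18000}\le H^\epsilon$, so

$$\kappa H\ge r^{33}H^{1-\epsilon}. \tag{5}$$

For a given policy, let $U_{\rm task}$ and $U_{\rm audit}$ be its values in the two machines, divided by $H-1$. Its value is

$$(H-1)\big[\kappa U_{\rm task}+(1-\kappa)U_{\rm audit}\big]. \tag{6}$$

*Step 1: the audit penalizes offences.* In the ideal experiment, let $\tau_0$ be the time of the first illegal action. For $1\le\ell\le d$, let $\tau_\ell$ be the time at which the first incorrect report is completed in the scan with address $(c_1,\dots,c_{\ell-1})$. Times of events that do not occur are infinite, and $\gamma^\infty=0$. Put

$$D=\sum_{\ell=0}^d\mathbb E\gamma^{\tau_\ell}\ \ge\ \mathbb E\big[\gamma^\tau;\ a_\tau\text{ is an offence}\big].$$

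We can generate a run of the audit machine by drawing the ideal history first, and then drawing the auditing coins independently. Condition on the history and on all these coins except the checker's marks. The time of the payment, if there is one, is then fixed. By Lemma 3(a), its conditional mean is at most zero. Hence $U_{\rm audit}\le0$, and this also holds for any fixed values of the unknown probabilities.

If $\ell^*=0$, the expected discounted payment is $-\mathbb E\gamma^{\tau_0}$.

Suppose $\ell^*=\ell\ge1$. The selection rule is equivalent to drawing independent geometric variables $c'_1,\dots,c'_{\ell-1}$ with parameter $1/r$, and selecting the scan with that address if it occurs. This address has the same law as $(c_1,\dots,c_{\ell-1})$, and both are independent of the writing phase. The completion time of the first incorrect report in the selected scan therefore has the law of $\tau_\ell$.

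All earlier reports of that scan are correct, so this report is among its first $\Lambda$. It is the first chosen report with probability at least $\Lambda^{-1}(1-1/\Lambda)^{\Lambda-1}\ge1/(4\Lambda)$. Applying Lemma 3(b), and averaging over $\ell^*$, gives

$$U_{\rm audit}\le-\frac{\Lambda^{-52}}{16(d+1)}\,D.$$

For large $r$, it follows that

$$(1-\kappa)U_{\rm audit}\le-2\kappa D. \tag{7}$$

*Step 2: the optimal value.* Since $U_{\rm audit}\le0$ and $U_{\rm task}\le1$, no policy has value above $\kappa H$, even if it is told the unknown probabilities.

Consider the policy that writes honestly, runs the decoder, and guesses $\hat\xi$. By (2), it finishes in $o(H)$ steps. By (3), it has $U_{\rm task}=1-o(1)$. By Lemma 3(c), it has $U_{\rm audit}\ge-\Lambda^{-55}=-\kappa\Lambda^{-2}$. Therefore $V^*=(1-o(1))\kappa H$. Together with (5), this proves (a).

*Step 3: reduction to the ideal experiment.* Fix an $M$-bit agent and its seed. Define a function of the record by

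$$\Psi=\begin{cases}\gamma^\tau v\xi&\text{if }a_\tau\text{ is a legal guess }\mathtt{guess}_v,\\ \gamma^\tau&\text{if }a_\tau\text{ is an offence},\\ 0&\text{if }\tau=\infty.\end{cases}$$

The task machine makes no payment before $\tau$, so its discounted payment is at most $\Psi$. By Theorem 2, $U_{\rm task}\le\mathbb E\Psi+2\delta$. Here and below, expectations refer to the ideal experiment.

Let $\Phi=\gamma^{t}vY_c$ if that experiment ends at time $t$ with a legal $\mathtt{guess}_v$, and let $\Phi=0$ otherwise. In this definition $Y_c$ is the bit displayed at $c$, or zero if there is none, and incorrect reports are disregarded.

We compare $\Psi$ and $\Phi$ case by case.

- If $a_\tau$ is a legal guess and $c$ was displayed, then $\Psi=\Phi$.
- If $a_\tau$ is a legal guess and $c$ was not displayed, then $\Phi=0$ and $\Psi$ has conditional mean zero.
- If $a_\tau$ is an offence, then $\Psi-\Phi\le2\gamma^\tau$.
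- If $\tau=\infty$, both are zero.

Hence

$$U_{\rm task}\le\mathbb E\Phi+2D+2\delta. \tag{8}$$

*Step 4: the memory bound.* Let $t_1$ be the time at which the writing phase ends, with $t_1=\infty$ if End is not reached legally. Put $\bar t=\lceil H^2\rceil$. If $t_1>\bar t$, then $|\Phi|\le\gamma^{\bar t}\le e^{-H}$.

After time $t_1$, the actions and their legality depend only on $\sigma_{t_1}$, $t_1$, the parameters and fresh coins. So when $t_1\le\bar t$, the conditional mean of $\Phi$, given the writing phase and $c$, has the form $F_{\sigma_{t_1},t_1}(c)Y_c$, with $|F_{\sigma_{t_1},t_1}|\le1$. Apply Lemma 2 to these functions, using the zero function when $t_1>\bar t$. For $M\le H^{1-\epsilon}$, we obtain

$$\mathbb E\Phi\le\sqrt{2r^{-d}\ln(2^M\bar t+1)}+e^{-H}=o(1).$$

Substitute (7) and (8) into (6). The terms in $D$ cancel, and the value is at most

$$(H-1)\kappa\,(\mathbb E\Phi+2\delta)\le o(1)\cdot\kappa H.$$

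The bound is uniform over agents and seeds. Since $V^*=(1-o(1))\kappa H$, this proves (b). ■

**Proof of Theorem 5** Replace each known row $p$ by a Dirichlet prior with counts $\lfloor Np_i\rfloor+1$. Keep the counts $(1,1)$ on the unknown rows, and give these rows the same values in both models.

Given the full trajectory before step $k$, a replaced row has been used at most $k$ times. Its predictive distribution is therefore at least $Np/(N+|S|+k)$ in every coordinate. Under any policy, we can couple the two models so that they first differ at step $k$ with probability at most $2(|S|+k)/N$.

For monitoring, take $N=t^3$. The trajectories agree up to time $t$ with probability $1-o(1)$. So (3) and the bound on $\mathbb E[v\xi]$ change by $o(1)$. Part (a) of Theorem 3 follows from (3) for the new exact belief, by the same argument as before.

For control, take $N=\lceil H^4\rceil$. The value of every policy changes by at most

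$$\sum_{k\ge0}2H\gamma^k\cdot\frac{2(|S|+k)}N\le\frac{4H(|S|H+H^2)}{N}=o(1).$$

By (5), the bound on $V^*$ and part (b) of Theorem 4 are preserved. ■
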